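\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\def\EE{{\cal E}}

\begin{document}
\title{On Distribution Free Weighting of Cram\'er--von Mises Tests for
Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which limit laws of the Cram\'er--von Mises statistics of an ergodic
diffusion can be obtained by the choice of the weight alone. The weight
proposed by Kutoyants for the local time estimator turns out to give the
announced distribution free limit for no model at all. Nevertheless, we prove
that every model with finite limit variance admits a strictly positive weight
on the whole line which gives exactly that limit. Other weights give the
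classical Cram\'er--von Mises and Anderson--Darling laws. With discrete
weights, every series of chi-square variables with distinct coefficients is
attainable, also for the empirical distribution function. All these tests are
consistent against two sided alternatives.
\end{abstract}

\section{Introduction}

For i.i.d. observations, one table of thresholds serves for all continuous
hypotheses. The Cram\'er--von Mises and Anderson--Darling goodness of fit
(GoF) statistics, which differ only by a weight function, converge to
\begin{equation}
\label{class}
\sum_{k\geq1}\frac{\xi_k^2}{\pi^2k^2}\qquad{\rm and}\qquad
\sum_{k\geq1}\frac{\xi_k^2}{k(k+1)},
\end{equation}
where $\xi_k$ are independent standard normal variables. Tests whose limit law
is the same for all hypotheses are called asymptotically distribution free
(ADF).

Suppose now that we observe a diffusion process
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\leq t\leq T,
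$$
with known $\sigma(\cdot)$, and test ${\mathscr H}_0: S=S_0$. As in Kutoyants
\cite{Kut10}, two conditions are imposed under the hypothesis and the
alternative.

${\cal ES}$. {\it $S$ is locally bounded, $\sigma^2>0$ is continuous, and
$xS(x)+\sigma(x)^2\leq C(1+x^2)$.}

${\cal RP}$. {\it For $E(x)=\exp\{2\int_0^xS\sigma^{-2}\dd y\}$, the integral
of $1/E$ diverges at both ends of the line, and $E/\sigma^2$ is integrable.}

The invariant density is then proportional to $E/\sigma^2$, and we take the
process stationary. Under ${\mathscr H}_0$ the invariant density, distribution
function and median are $f_0$, $F_0$ and $\mu$. By a {\it model} we mean a
pair $(S_0,\sigma)$ which satisfies ${\cal ES}$, ${\cal RP}$ and
$$
\Phi(x)=\int_{-\infty}^{\infty}
\frac{\left(1_{\{y>x\}}-F_0(y)\right)^2}{\sigma(y)^2f_0(y)}\,\dd y<\infty .
$$
Let $\hat F_T(x)=T^{-1}\int_0^T1_{\{X_t<x\}}\dd t$ be the empirical
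distribution function (EDF). Its derivative $\hat f_T(x)$ is the local time
estimator (LTE). The condition $\Phi<\infty$ is necessary and sufficient for
the central limit theorem for the LTE \cite{VZ}. Our main object is
$$
\delta_T=T\int_{-\infty}^{\infty}h(x)\left[\hat f_T(x)-f_0(x)\right]^2\dd F_0(x).
$$

Let us recall what is known. For $h\equiv1$ the limit depends on the model
\cite{DK}, although inside shift and scale families it can be made free of the
parameter \cite{NZ}, \cite{Kut14}. ADF tests have been obtained from other
processes: marked empirical processes \cite{NN}, \cite{TN}, and linear
transformations of $\hat f_T-f_0$ \cite{Kut14}, \cite{KK}. The only attempt
known to us to use the weight alone is \cite{Kut10}. It treats one sided
alternatives and states that the weight
\begin{equation}
\label{hK}
h(x)=\frac{2F_0(x)-1}{4\Phi(\mu)^2\sigma(x)^2f_0(x)^4}\,
e^{-\Phi(x)/\Phi(\mu)}\,1_{\{x\geq\mu\}}
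\end{equation}
gives the limit
\begin{equation}
\label{d0}
\delta_0=\int_1^\infty w(v)^2e^{-v}\,\dd v,
\end{equation}
where $w$ is a Wiener process. The proof identifies the limit of the
normalized LTE with $w(\Phi(x))$. These two processes have the same variances
but different covariances, and we show in Section 2 that the limit is never
\eqref{d0}.

This leads to an inverse problem: {\it given a model, which laws are limits of
$\delta_T$ for a suitable weight, and is one of them common to all models?}
Our main result (Section 3) is that \eqref{d0}, both laws \eqref{class} and
many others are common to all models. The weight is positive everywhere and
does not depend on $T$. Thus the statement of \cite{Kut10} holds with another
weight, and it extends to two sided alternatives. Section 4 treats discrete
weights and the EDF. These are existence results, and the weights are not
given by a formula.

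We have to prescribe the whole spectrum of a covariance operator. For matrices
this is the multiplicative inverse eigenvalue problem \cite{Had}. The idea of
prescribing eigenvalues by weakly coupled cells and a topological argument
comes from \cite{CdV}, \cite{HKP}, \cite{BK}. There the operator is designed
freely, and a cell is responsible for one prescribed eigenvalue. Here the
covariance is given, and every interval on which $h>0$ brings infinitely many
eigenvalues, all of which must be placed exactly.

\section{Limit laws of weighted statistics}

We pass to the natural scale $u=s(x)=\int_\mu^x(\sigma^2f_0)^{-1}\dd y$, which
is a diffeomorphism of $\RR$. The variable $s(X_0)$ has the continuous
positive density $m(u)=\sigma(x)^2f_0(x)^2$ and the distribution function
$G(u)=F_0(x)$. Put
\begin{align*}
Z_T(u)&=\frac{\sqrt T}{2}\,\frac{\hat f_T(x)-f_0(x)}{f_0(x)},&
g_u(v)&=G(v)-1_{\{v>u\}},\\
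\bar Z_T(u)&=\frac{\sqrt T}{2}\left[\hat F_T(x)-F_0(x)\right],&
\bar g_u(v)&=G(u)G(v)-G(u\wedge v).
\end{align*}
In $L^2(\RR)$ we have $\|\bar g_u\|^2\leq\|g_u\|^2=\Phi(x)$. Let
$Z(u)=\int g_u\,\dd w$ and $\bar Z(u)=\int\bar g_u\,\dd w$, with a two sided
Wiener process $w$. In this notation
\begin{equation}
\label{nu}
\delta_T=\int Z_T^2\,\dd\nu,\qquad
\nu'(u)=\frac{\dd\nu}{\dd u}=4h(x)\sigma(x)^2f_0(x)^4 .
\end{equation}

\begin{lemma}
\label{L1}
Let $\nu$ be a measure with $\int\|g_u\|^2\dd\nu<\infty$. Under
${\mathscr H}_0$, $Z_T\Rightarrow Z$ in $L^2(\nu)$, and
$\int Z_T^2\,\dd\nu\Rightarrow\sum\lambda_k\xi_k^2$, where
$\lambda_1\geq\lambda_2\geq\ldots$ are the positive eigenvalues of
$K_\nu=\int g_u\otimes g_u\,\dd\nu(u)$. The same holds for $\bar Z_T$,
$\bar Z$, $\bar g_u$.
\end{lemma}

{\bf Proof.} Let $g$ be a finite linear combination of the $g_u$ (or of the
$\bar g_u$), and let $Y_T$ be the same combination of the $Z_T(u)$ (or of the
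$\bar Z_T(u)$). The It\^o--Tanaka formula gives the usual representation
\cite{Kut04}
$$
Y_T=M_T+B_T=\frac1{\sqrt T}\int_0^T\frac{g(s(X_t))}{\sigma(X_t)f_0(X_t)}\,\dd W_t
-\frac1{\sqrt T}\int_{s(X_0)}^{s(X_T)}g(v)\,\dd v .
$$
By stationarity $B_T\to0$ in probability, so the central limit theorem for
stochastic integrals yields $Y_T\Rightarrow{\cal N}(0,\|g\|^2)$. Next we
reverse time, as in \cite{LZ}. This preserves the law of $X$ and the value of
$Y_T$, and changes the sign of $B_T$. Hence $Y_T+B_T$ has the law of
$Y_T-B_T=M_T$, and
$$
\Ex_0Y_T^2\leq\Ex_0M_T^2=\|g\|^2\qquad\mbox{for all }T.
$$
Approximate the continuous map $u\mapsto g_u$ in $L^2(\nu;L^2(\RR))$ by finite
sums $\sum1_{A_i}(u)g_{u_i}$. By the last inequality, $\sum1_{A_i}Z_T(u_i)$
approximates $Z_T$ in mean square, uniformly in $T$. The convergence follows.
Finally, $K_\nu$ and the covariance operator of $Z$ in $L^2(\nu)$ have the
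same positive eigenvalues. \hfill$\Box$

\medskip

The limit law determines the $\lambda_k$ through its Laplace transform. We
call the numbers $\lambda_k^{-1/2}$ the {\it frequencies} of $\nu$. The map
$g\mapsto\phi(u)=\langle g_u,g\rangle$ is a bijection of $L^2(\RR)$ onto
$$
{\cal H}=\Big\{\phi:\ \phi'\in L^2(\RR),\ \int\phi\,m\,\dd u=0\Big\},
$$
with $\phi'=g$ and $\langle K_\nu g,g\rangle=\int\phi^2\dd\nu$. So the squared
frequencies are the minimax values of $\int\phi'^2\dd u\big/\int\phi^2\dd\nu$
on ${\cal H}$.

\begin{proposition}
\label{P1}
For any weight $h\geq0$ with $\int\|g_u\|^2\dd\nu<\infty$,
\begin{equation}
\label{weyl}
\liminf_{k\to\infty}\pi k\sqrt{\lambda_k}\geq\int\sqrt{\nu'(u)}\,\dd u .
\end{equation}
For the weight \eqref{hK}, the limit law of $\delta_T$ differs from that of
$\delta_0$ for every model, and it depends on the model.
\end{proposition}

{\bf Proof.} In the minimax principle, use only functions which vanish outside
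a compact interval $I$. The condition $\int\phi m=0$ has codimension one.
Hence the $k$-th frequency does not exceed the $(k+1)$-th Dirichlet frequency
of $-\phi''=\omega^2\nu'\phi$ on $I$, which is equivalent to
$\pi k/\int_I\sqrt{\nu'}$ (see \cite{AM} for integrable $\nu'$). This proves
\eqref{weyl}.

The frequencies $\tau_k$ of $\delta_0$ come from the problem
$-\phi''=\tau^2e^{-v}\phi$, $\phi'(1)=\phi(1)$, $\phi'(\infty)=0$. Here
$\phi=J_0(2\tau e^{-v/2})$, and $y=2\tau/\sqrt e$ solves $yJ_1(y)=2J_0(y)$.
The frequencies are simple, and
\begin{equation}
\label{tauK}
\tau_k=\frac{\pi\sqrt e}{2}\Big(k-\frac34\Big)+O(1/k).
\end{equation}
For the weight \eqref{hK} put $v=\Phi(x)/\Phi(\mu)$. Then
$\Phi(\mu)\dd v=(2G-1)\dd u$ and $\dd\nu=\Phi(\mu)^{-1}e^{-v}\dd v$. Thus
$\sum\lambda_k=2/e$, and
$$
\int\sqrt{\nu'}\,\dd u=\int_1^\infty\frac{e^{-v/2}}{\sqrt{2G-1}}\,\dd v
>\frac2{\sqrt e}=\lim_{k\to\infty}\frac{\pi k}{\tau_k}.
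$$
By \eqref{weyl} the two laws differ.

It now suffices to find models whose limit laws approach that of $\delta_0$.
Take $\sigma=1$, $\alpha>0$ and
\begin{equation}
\label{fam}
S_0(x)=\alpha+\frac3{2(1-x)}\quad(x<0),\qquad S_0(x)=-1\quad(x\geq0).
\end{equation}
Then $f_0$ is proportional to $(1-x)^{-3}e^{2\alpha x}$ for $x<0$ and to
$e^{-2x}$ for $x\geq0$. We have $\mu\geq0$ and
$\int_0^\infty(1-G)^2\dd u\leq1$, while $\Phi(\mu)\to\infty$ as $\alpha\to0$
by Fatou's lemma. In any model,
\begin{equation}
\label{cov}
\Ex Z(u_1)Z(u_2)=\|g_{u_1}\|^2-\int_{u_1}^{u_2}(1-G)\,\dd u,\qquad u_1\leq u_2.
\end{equation}
For \eqref{fam} and $u_1\geq0$, the last integral is at most
$\sqrt{u_2}\leq2\|g_{u_2}\|$. So the covariance of $Z/\sqrt{\Phi(\mu)}$
differs from $v_1\wedge v_2$ by at most $2\sqrt{(v_1\vee v_2)/\Phi(\mu)}$. The
covariance operators in $L^2([1,\infty),e^{-v}\dd v)$ therefore converge in
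Hilbert--Schmidt norm. Their traces are equal, so the eigenvalues converge in
$\ell^1$, and the laws converge. \hfill$\Box$

\section{ADF tests based on LTE}

By \eqref{weyl}, the eigenvalues produced by a nonzero weight function cannot
decrease faster than $k^{-2}$. We consider laws of exactly this order.

{\bf Condition} ${\cal L}$. {\it The positive numbers $\tau_k$ are strictly
increasing, and $\tau_k=c\,(k+b+b_k)$ with $c>0$, $b\in\RR$ and
$(b_k)\in\ell^2$.}

\begin{theorem}
\label{T1}
Let $(\tau_k)$ satisfy ${\cal L}$. For every model there exists a weight
$h:\RR\to(0,\infty)$, continuous outside a closed set of measure zero, such
that under ${\mathscr H}_0$
$$
\delta_T\Longrightarrow\sum_{k\geq1}\frac{\xi_k^2}{\tau_k^2}.
$$
If $d_\varepsilon$ is the $(1-\varepsilon)$-quantile of this law, then the
test $1_{\{\delta_T>d_\varepsilon\}}$ is ADF, has asymptotic size
$\varepsilon$, and is consistent against every $S$ which differs from $S_0$ on
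a set of positive measure.
\end{theorem}

The measure $\nu$ will be a sum of {\it blocks}, carried by disjoint intervals
which cover almost all of the line. Each block is responsible for one
arithmetic progression of indices $k$ and for one further index. We first
construct a block whose frequencies can be moved independently. Then we bound
the interaction between blocks, and we remove it by a fixed point argument.
The density of a block has weak poles at both ends. These make its high
eigenfunctions small at the ends, which is why the interaction can be made
small.

\subsection*{Restriction to intervals}

Let $A$ be a union of $n\geq0$ disjoint compact intervals. For
$\phi\in H^1(A)$, let $\Lambda_A\phi\in\RR^{3n}$ consist of the two end values
and the mean $\int_I\phi m/\int_Im$ for each of these intervals $I$. Let
$\tilde\phi\in{\cal H}$ be the extension of $\phi$ which minimizes
$\int\tilde\phi'^2$. Outside $A$ it depends only on $\Lambda_A\phi$, linearly.
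So the minimum equals
$$
\EE_A(\phi)=\int_A\phi'^2\dd u+\langle Q_A\Lambda_A\phi,\Lambda_A\phi\rangle
$$
with a matrix $Q_A\geq0$. This form is equivalent to the squared $H^1(A)$
norm. If $\nu$ is carried by $A$, its squared frequencies are the eigenvalues
of $\EE_A$ in $L^2(\nu)$.

For a compact interval $I$ disjoint from $A$, define on $H^1(I)$
$$
\EE_{I|A}(\psi)=\EE_{A\cup I}(0,\psi)
=\int_I\psi'^2\dd u+\langle Q_{I|A}\Lambda_I\psi,\Lambda_I\psi\rangle .
$$
The minimal extension is orthogonal to all functions in ${\cal H}$ which
vanish on $A$. Hence
\begin{equation}
\label{split}
\EE_{A\cup I}(\phi,\psi)=\EE_A(\phi)+\EE_{I|A}(\psi-\tilde\phi).
\end{equation}
Choose $\phi^{(1)},\ldots,\phi^{(3n)}$ so that the $\Lambda_A\phi^{(i)}$ form
the standard basis, and put $D(I,A)=\sum_i\EE_{I|A}(\tilde\phi^{(i)})$. None
of these objects depends on a weight. We claim that
\begin{equation}
\label{far}
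\sup_{I\subset[R,\infty)}D(I,A)\longrightarrow0\qquad{\rm as}\quad R\to\infty .
\end{equation}
Indeed, multiply $\tilde\phi^{(i)}$ by the function which is $0$ up to $R/2$,
is $1$ from $R$ on, and is linear between. Since
$\tilde\phi^{(i)}(u)=o(\sqrt u)$, the derivative of the product tends to $0$
in $L^2$. The integral of the product against $m$ also tends to $0$. It can be
cancelled by a small multiple of a fixed function with compact support outside
$A$.

\subsection*{One block}

Let $r,\eta_0\in(0,1/8]$ and $0<\eta\leq\eta_0$. The set
$$
\Theta=\left\{\theta=(\kappa,a):\ 1\leq\kappa\leq200,\ a\in\ell^2,\ \|a\|\leq r\right\}
$$
is convex, and compact for coordinatewise convergence. Put
$q(t)=2\sum_{k\geq1}a_k\sin2kt$ and
$$
p(t)=t^{-2\eta}\exp\Big\{2\int_0^tq\Big\}\quad\Big(0<t\leq\frac\pi2\Big),\qquad
p(t)=\kappa\,p(\pi-t)\quad\Big(\frac\pi2<t<\pi\Big).
$$
Let $P_\pm=\int_0^\pi p^{\pm1}\dd t$. Let $0=z_0<z_1<\ldots$ be the
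frequencies of the problem
\begin{equation}
\label{SL}
-(p\phi')'=z^2p\phi,\qquad (p\phi')(0)=(p\phi')(\pi)=0,
\end{equation}
and let $\phi_k$ be the eigenfunctions, normalized in $L^2(p\,\dd t)$. The
functions $p^{\pm1}\in L^1$ depend continuously on $\theta$, and therefore so
do $z_k$ and $\phi_k$ (taken with $\phi_k(0)>0$). For $\eta=0$ the next lemma
is the familiar linearization of inverse Sturm--Liouville theory; cf.
\cite{CM}. In this subsection $C$ denotes absolute constants.

\begin{lemma}
\label{L2}
The numbers $r$ and $\eta_0$ can be fixed so that, for all $\eta$ and
$\theta$,
\begin{gather}
\label{lin}
\left\|(z_k-k+\eta-a_k)_{k\geq1}\right\|\leq r/4,\\
\label{ends}
|\phi_k(0)|+|\phi_k(\pi)|\leq C(1+k)^{-\eta},\\
\label{PP}
2\leq\frac{P_+P_-}{(1+\kappa)(1+1/\kappa)}\leq3 .
\end{gather}
\end{lemma}

{\bf Proof.} The ratio in \eqref{PP} tends to $\pi^2/4$ as $\eta,r\to0$, so
only the first two claims need proof.

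Let $z>0$, and let $\phi$ solve \eqref{SL} on $(0,\pi/2]$ with the left
boundary condition and $\phi(0)>0$. An eigenfunction equals $\phi(t)$ on the
left half and a multiple of $\phi(\pi-t)$ on the right half. The halves match
exactly when $(\phi\phi')(\pi/2)=0$, and the multiple is then $1$ or
$-1/\kappa$. The function $Y=\sqrt p\,(\phi-i\phi'/z)$ satisfies
$$
Y'=izY+(q-\eta/t)\bar Y,\qquad \arg Y(0+)=0 .
$$
By Sturm's oscillation theorem, $\arg Y(\pi/2)=k\pi/2$ for $z=z_k$.

For $q=0$ this equation has the solutions $U(zt)$ and $V(zt)$, where
$$
U(x)=U_\eta(x)=\sqrt{\pi x/2}\,\left[J_{-1/2-\eta}(x)+iJ_{1/2-\eta}(x)\right],
\qquad V=iU_{-\eta}.
$$
At infinity $U_\eta(x)=e^{i(x+\pi\eta/2)}+O(1/x)$, uniformly in
$|\eta|\leq1/8$, and $U_0(x)=e^{ix}$. The function $V$ is bounded and
${\rm Im}(\bar UV)=\cos\pi\eta$. Hence $|U|\geq1/C$ and $|V/U|\leq C$. With a
suitable normalization of $\phi$, variation of constants gives
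$Y=v_1U(zt)+v_2V(zt)$, where the real vector $v=(v_1,v_2)$ solves
$$
v'=q(t)N_\eta(zt)\,v,\quad v(0)=v^0=(1,0),\quad
N_\eta=\frac1{\cos\pi\eta}\,{\rm Im}
\begin{pmatrix}UV&V^2\\-U^2&-UV\end{pmatrix}.
$$
The power series of the Bessel functions show that $N_\eta(x)$ and
$\arg U(x)$ are jointly continuous in $(x,\eta)$, up to $x=0$. Write $o_\eta$
for quantities which tend to zero uniformly as $\eta\to0$. Continuity and the
asymptotics at infinity give
\begin{align}
\label{argU}
\arg U(x)&=x+\pi\eta/2+o_\eta\,(1+x)^{-3/4},\\
\label{N}
N_\eta(x)&=N_\eta^+e^{2ix}+N_\eta^-e^{-2ix}+o_\eta\,(1+x)^{-3/4},
\end{align}
with constant matrices $N_\eta^\pm=N_0^\pm+o_\eta$. In particular
$|v-v^0|\leq Cr$. For $z=z_k$, $k\geq1$, we obtain
\begin{equation}
\label{phase}
z_k-k+\eta=-\frac2\pi\arg\Big(v_1+v_2\frac VU\Big)\Big|_{t=\pi/2}
+o_\eta\,(1+z_k)^{-3/4}.
\end{equation}
Hence $\sup_k|z_k-k|=o(1)$, where $o(1)$ refers to $(\eta,r)\to0$.

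Put $\Gamma_k(t)=\int_0^tq(y)N_\eta(z_ky)\,\dd y$ and
$\Gamma^0_k(t)=\int_0^tq(y)N_0(ky)\,\dd y$. Uniformly in $t\leq\pi/2$,
$$
\|(\Gamma^0_k(t))_k\|\leq Cr,\qquad
\|(\Gamma_k(t)-\Gamma^0_k(t))_k\|=o(1)\,r .
$$
The first bound is Bessel's inequality. For the exponential terms of \eqref{N}
in the second bound, expand $e^{\pm2i(z_k-k)y}$ in a power series and apply
Bessel's inequality to each term. For the remainder, note that the kernel
$(1+ky)^{-3/4}$ is bounded from $L^2$ to $\ell^2$. This follows from
Minkowski's inequality, since $\int_0^\infty x^{-1/2}(1+x)^{-3/4}\dd x<\infty$.

By Gronwall's lemma, for $z=z_k$,
$$
\left|v(\pi/2)-v^0-\Gamma_k(\pi/2)v^0\right|
\leq C\int_0^{\pi/2}|q(t)|\,|\Gamma_k(t)|\,\dd t,
$$
and the right side has $\ell^2$ norm at most $Cr^2$. The second coordinate of
$\Gamma_k^0(\pi/2)v^0$ is $-\int_0^{\pi/2}q(t)\sin2kt\,\dd t=-\pi a_k/2$. At
$t=\pi/2$ we have $V/U=i+o_\eta$, so the argument in \eqref{phase} equals
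$v_2+o(1)|v-v^0|$. Therefore the left side of \eqref{lin} is at most
$o(1)\,r+o_\eta$. We fix $r$ first and then $\eta_0$, and obtain \eqref{lin}.

Finally, in our normalization $\phi(0)\leq Cz_k^{-\eta}$, and integration by
parts gives $\int_0^{\pi/2}p\phi^2=\frac12\int_0^{\pi/2}|Y|^2\geq1/C$. This
proves \eqref{ends} for $k\geq1$. The case $k=0$ is trivial. \hfill$\Box$

\medskip

Let $I=[u_0,u_0+|I|]$ and $L>0$. The {\it block} $\nu_\theta$ is the image of
the measure $P_-(|I|L^2)^{-1}p(t)\,\dd t$ under the map
$t\mapsto u_0+|I|P_-^{-1}\int_0^tp^{-1}$. Thus
\begin{equation}
\label{dens}
\nu_\theta'=\frac{P_-^2\,p^2}{|I|^2L^2},\qquad
\nu_\theta(I)=\frac{P_+P_-}{|I|L^2}.
\end{equation}
The form $\int_I\psi'^2$ in $L^2(\nu_\theta)$ has the frequencies $Lz_k$ and
the normalized eigenfunctions $\psi_k=L\sqrt{|I|/P_-}\,\phi_k$. Put
$l_k=\Lambda_I\psi_k$.

The frequencies $\beta_0\leq\beta_1\leq\ldots$ of $\EE_{I|A}$ in
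$L^2(\nu_\theta)$ will be called {\it conditional}. The measure $\nu_\theta$
is weakly continuous in $\theta$, and the unit ball of $H^1(I)$ is compact in
the uniform norm. By the minimax principle the $\beta_k$ are continuous in
$\theta$. The same holds for the frequencies of any finite sum of blocks.

We say that $I$ is {\it admissible} for $A$ if it is concentric with a compact
interval $J$ such that
$$
J\cap A=\emptyset,\qquad \max_Jm\leq2\min_Jm,\qquad |I|\leq c_0|J| .
$$

\begin{lemma}
\label{L3}
The absolute constant $c_0\leq1/2$ can be fixed so that the following holds
for admissible $I$. For all $L$, $\eta$, $\theta$,
\begin{equation}
\label{high}
\left\|(\beta_k/L-k+\eta-a_k)_{k\geq1}\right\|\leq r/2 .
\end{equation}
There is a number $\rho=\rho(I,A)$, with
$0<\rho\leq\min\{1/32,\,C\sqrt{|I|/|J|}\}$, such that
\begin{equation}
\label{low}
\beta_0\geq4\rho L\quad{\rm if}\ \kappa=1,\qquad
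\beta_0\leq\rho L\quad{\rm if}\ \kappa=200 .
\end{equation}
For fixed $I$, $L$, $\eta$, the following function of $\omega\geq0$ is bounded,
and
\begin{equation}
\label{decay}
\sup_\theta\sum_{k\geq0}\frac{|l_k|^2}{1+|Lz_k-\omega|}\longrightarrow0
\qquad{\rm as}\quad\omega\to\infty .
\end{equation}
\end{lemma}

{\bf Proof.} Let $\bar\psi_k$ be the mean which enters $l_k$. By Parseval's
identity, \eqref{dens} and $p\geq1/C$,
$$
\sum_k\bar\psi_k^2=\Big(\int_Im\Big)^{-2}\int_I\frac{m^2}{\nu_\theta'}\,\dd u
\leq CL^2|I| .
$$
The terms and the sum are continuous in $\theta$, so the series converges
uniformly by Dini's theorem. Together with \eqref{ends} and $|z_k-k|<0.3$,
this proves the last assertion. It also gives $|l_k|^2\leq CL^2|I|$.

Extend $\psi\in H^1(I)$ linearly to zero at the ends of $J$, and cancel its
integral against $m$ by a tent function on one component of $J\setminus I$.
This shows that $\|Q_{I|A}\|\leq C/|J|$. Now replace $Q_{I|A}$ by $tQ_{I|A}$,
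$0\leq t\leq1$. An eigenfunction $\psi=\sum x_k\psi_k$ with frequency $\omega$
satisfies
$$
(L^2z_k^2-\omega^2)\,x_k=-t\langle l_k,Q_{I|A}\Lambda_I\psi\rangle,\qquad
\Lambda_I\psi=\sum x_kl_k .
$$
If $\omega$ is none of the $Lz_k$, it follows that
$1\leq Cc_0\sum_k|z_k^2-\omega^2/L^2|^{-1}$. At the points
$\omega^2/L^2=z_j^2+r/8$ this sum is bounded uniformly in $j$. So for small
$c_0$ no frequency meets these points as $t$ goes from $0$ to $1$, and
$$
z_k^2\leq\beta_k^2/L^2\leq z_k^2+r/8,\qquad k\geq0 .
$$
Thus $0\leq\beta_k/L-z_k\leq r/(8k)$ for $k\geq1$, and \eqref{high} follows
from \eqref{lin}. Also $\beta_0\leq L/8$.

Put $E_1=\EE_{I|A}(1)\leq C/|J|$. If $\EE_{I|A}(\psi)=1$ and $u\in I$, then
$|\psi-\psi(u)|\leq\sqrt{|I|}$ on $I$. The triangle inequality for the
seminorm defined by $Q_{I|A}$ gives
$|\psi(u)|\sqrt{E_1}\leq1+\sqrt{Cc_0}\leq\sqrt2$ for small $c_0$. Using also
the test function $1$, we get
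$$
\frac{E_1}{2\nu_\theta(I)}\leq\beta_0^2\leq\frac{E_1}{\nu_\theta(I)} .
$$
By \eqref{PP} and \eqref{dens}, \eqref{low} holds with
$\rho=\sqrt{|I|E_1}/20$. Since $\beta_0\leq L/8$, we have $\rho\leq1/32$.
\hfill$\Box$

\subsection*{Interaction of blocks}

Fix $\gamma>0$. On each interval of $A$ fix a family of blocks, that is,
values of $L$ and $\eta$, for which the last assertion of Lemma \ref{L3}
holds.

\begin{lemma}
\label{L4}
There is a bounded nonincreasing function $B_A$ on $[0,\infty)$, tending to
zero at infinity, with the following property. Let $\nu_A$ be the sum of one
block from each family, with frequencies $\alpha_j$. Let $\nu_I$ be any block
on an admissible interval $I$, with conditional frequencies $\beta_k$. Arrange
all the $\alpha_j$ and $\beta_k$ in one increasing sequence $(\omega^0_i)$.
Suppose that its gaps are at least $2\gamma$, and that
$D(I,A)B_A(\beta_0)\leq\gamma/2$. Then the frequencies $\omega_i$ of
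$\nu_A+\nu_I$ satisfy
$$
\sum_i|\omega_i-\omega_i^0|\leq D(I,A)\,B_A(\beta_0).
$$
\end{lemma}

{\bf Proof.} Here $C$ may depend on $\gamma$ and on the families on $A$. Let
$c_j$ be the image under $\Lambda_A$ of the $j$-th normalized eigenfunction of
$\EE_A$ in $L^2(\nu_A)$. We first transfer \eqref{decay} to these vectors.

List the frequencies $Lz_k$ of all blocks on $A$ as $(\zeta_k)$, and denote
the corresponding vectors in $\RR^{3n}$ again by $l_k$. The function
$B^0(\omega)=\sum_k|l_k|^2/(1+|\zeta_k-\omega|)$ is bounded and tends to zero,
uniformly in the parameters. The coordinates $x_k$ of the $j$-th eigenfunction
satisfy $(\zeta_k^2-\alpha_j^2)x_k=-\langle l_k,Q_Ac_j\rangle$ and
$c_j=\sum x_kl_k$. Hence
$$
|c_j|\leq\Big(\sum_{|\zeta_k-\alpha_j|\leq1}|l_k|^2\Big)^{1/2}
+\frac{2\|Q_A\|B^0(\alpha_j)}{\alpha_j}\,|c_j| .
$$
For $\alpha_j\geq C$ this gives
$|c_j|^2\leq4\sum_{|\zeta_k-\alpha_j|\leq1}|l_k|^2$, and each $k$ occurs for
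at most $1+1/\gamma$ indices $j$. The remaining indices are bounded in number,
and for them $|c_j|\leq C\alpha_j\leq C$. So if $\omega$ is at distance at
least $2\gamma$ from all $\alpha_j$, then
$$
4\sum_j\frac{|c_j|^2}{|\alpha_j-\omega|}\leq CB^0(\omega)+\frac C{1+\omega}.
$$
We take for $B_A$ the least nonincreasing majorant of the right side over all
parameters.

Now expand $\phi$ and $\psi$ in the eigenbases of $\EE_A$ and $\EE_{I|A}$,
with coordinates $x_j$ and $y_k$. Then
$$
\EE_A(\phi)+\EE_{I|A}(\psi-t\tilde\phi)
=\sum_j\alpha_j^2x_j^2+\sum_k\left(\beta_ky_k-t\langle d_k,\Lambda\rangle\right)^2,
\qquad\Lambda=\sum_jx_jc_j,
$$
with vectors $d_k\in\RR^{3n}$ such that $\sum|d_k|^2=D(I,A)$. The frequencies
of this form are continuous in $t\in[0,1]$. They equal $\omega_i^0$ at $t=0$,
and $\omega_i$ at $t=1$ by \eqref{split}. Let $\omega$ be one of them,
different from all $\omega_i^0$. Eliminating $y_k$ from the eigenvalue
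equations, we find
$$
(\alpha_j^2-\omega^2)\,x_j
=t^2\sum_k\frac{\omega^2\langle c_j,d_k\rangle\langle d_k,\Lambda\rangle}
{\beta_k^2-\omega^2}.
$$
Moreover $\Lambda\neq0$, since otherwise $x=0$ and $y=0$. As
$\omega^2\leq(\alpha_j+\omega)(\beta_k+\omega)$, it follows that
\begin{align*}
1&\leq\sum_{j,k}\frac{|c_j|^2|d_k|^2}{|\alpha_j-\omega|\,|\beta_k-\omega|}\\
&\leq\sum_{j,k}\frac{|c_j|^2|d_k|^2}{|\alpha_j-\beta_k|}
\Big(\frac1{|\alpha_j-\omega|}+\frac1{|\beta_k-\omega|}\Big)
=\sum_i\frac{s_i}{|\omega_i^0-\omega|}.
\end{align*}
The numbers $s_i\geq0$ do not depend on $\omega$ or $t$, and
$$
\sum_is_i=2\sum_{j,k}\frac{|c_j|^2|d_k|^2}{|\alpha_j-\beta_k|}
\leq\frac12D(I,A)B_A(\beta_0)\leq\frac\gamma4 .
$$
If $|\omega-\omega_i^0|\leq\gamma$, the terms other than the $i$-th contribute
at most $1/4$. Hence $|\omega-\omega_i^0|\leq2s_i<\gamma$. By continuity in
$t$, the $i$-th frequency stays within $2s_i$ of $\omega_i^0$. \hfill$\Box$

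\subsection*{Proof of Theorem \ref{T1}}

Multiplying $h$ by a constant, we may suppose that $c=1$ in ${\cal L}$. Choose
$\gamma>0$ with $\tau_1\geq6\gamma$ and $\tau_{k+1}-\tau_k\geq6\gamma$ for all
$k$.

{\it Step 1. Choice of the families.} We choose inductively an interval $I_n$,
admissible for $A=I_1\cup\ldots\cup I_{n-1}$, numbers $L_n$, $\eta_n$, and
indices $j(n,0)<j(n,1)<\ldots$ which have not been used before. Put $L_0=1$.
Each $L_n$ will be a multiple of $4L_{n-1}$, so that $\sum_{n\geq1}1/L_n<1$.
We can therefore fix an integer $N_n>b$ with $N_n\not\equiv N_i\pmod{L_i}$ for
$1\leq i<n$. We put
$$
\eta_n=\frac{N_n-b}{L_n},\qquad j(n,k)=kL_n-N_n\quad(k\geq1).
$$
This progression is disjoint from the earlier ones, and
\begin{equation}
\label{prog}
\tau_{j(n,k)}=L_n(k-\eta_n)+b_{j(n,k)},\qquad k\geq1 .
\end{equation}
With $\rho_n=\rho(I_n,A)$ we require
\begin{gather}
\label{r1}
\eta_n\leq\eta_0,\qquad\gamma+\|(b_k)\|\leq rL_n/2,\qquad
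j(n,1)>j(i,0)\quad(i\leq n),\\
\label{r2}
2\rho_nL_n\leq\tau_{j(n,0)}\leq3\rho_nL_n,\\
\label{r3}
D(I_n,A)\,B_A(\tau_{j(n,0)}-\gamma)\leq2^{-n}\gamma .
\end{gather}
(For $n=1$ we have $D=0$.) There are two ways to meet these requirements.

(a) {\it An admissible interval $I_n$ is prescribed.} Take $L_n$ large, and
choose $j(n,0)\equiv-N_n\pmod{L_{n-1}}$ satisfying \eqref{r2}. This index lies
in no earlier progression, and it tends to infinity with $L_n$. So for large
$L_n$ it is new and \eqref{r3} holds. Since $3\rho_n<1/2$, \eqref{r1} holds as
well.

(b) {\it The index $j(n,0)$ is prescribed to be the least unused one.} By
\eqref{far}, choose $J$ so far to the right that
$D(I,A)B_A(0)\leq2^{-n}\gamma$ for all $I\subset J$, and so short that
$\max_Jm\leq2\min_Jm$. When the concentric interval $I_n$ shrinks,
$\rho_n\to0$. Hence \eqref{r2} holds for some multiple $L_n$ of $4L_{n-1}$
which is large enough for \eqref{r1}.

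Take a sequence in which every positive integer $R$ occurs infinitely often.
For each term $R$, first make one step (b). Then choose finitely many disjoint
compact intervals $J$ in the uncovered part of $[-R,R]$, which fill at least
half of its measure and satisfy $\max_Jm\leq2\min_Jm$. Make a step (a) in each
of them, with $|I|=c_0|J|$. This multiplies the uncovered measure of $[-R,R]$
by at most $1-c_0/2$. In the end the $I_n$ cover almost all of $\RR$, and every
positive integer is $j(n,k)$ for exactly one pair $(n,k)$.

{\it Step 2. The total interaction.} Let $\theta=(\theta_n)\in\Theta^{\mathbb N}$.
For $j=j(n,k)$, let $\beta^{j}(\theta)$ be the $k$-th conditional frequency of
the $n$-th block. Consider the closed set
$$
{\cal G}=\left\{\theta:\ |\beta^j(\theta)-\tau_j|\leq\gamma\ \mbox{ for all }j\right\}.
$$
Denote the frequencies of the sum of the first $n$ blocks by
$\omega_j^{(n)}(\theta)$, where $j$ runs in increasing order through the
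indices assigned to these blocks. For $\theta\in{\cal G}$, Lemma \ref{L4} and
\eqref{r3} show by induction that the $n$-th step moves the frequencies by at
most $2^{-n}\gamma$ in $\ell^1$. Indeed, they stay within $2\gamma$ of their
$\tau_j$, so the gap condition of the lemma persists. Hence $\omega_j^{(n)}$
converges uniformly on ${\cal G}$, and the limit is $\beta^j+E_j$, with
continuous functions $E_j$ such that
\begin{equation}
\label{E}
\sum_j|E_j|\leq\gamma .
\end{equation}
By Dugundji's theorem \cite{Dug}, a continuous map from a closed subset of a
metric space into a convex subset of a locally convex space has a continuous
extension with values in the same set. We use it to extend $(E_j)$, as a map
into $\RR^{\mathbb N}$, to all of $\Theta^{\mathbb N}$, preserving \eqref{E}.
(If ${\cal G}$ were empty, we would put $E_j=0$.)

{\it Step 3. The fixed point.} Put $\Delta_j=\beta^j+E_j-\tau_j$. Write
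$\theta_n=(\kappa_n,(a_{n,k})_k)$ and consider the continuous map
$$
a_{n,k}\mapsto a_{n,k}-\frac{\Delta_{j(n,k)}}{L_n},\qquad
\kappa_n\mapsto\min\left\{200,\ \max\{1,\ \kappa_n+\Delta_{j(n,0)}\}\right\}.
$$
By \eqref{high}, \eqref{prog}, \eqref{E} and \eqref{r1}, the new sequence
$(a_{n,k})_k$ has norm at most $r/2+(\gamma+\|(b_k)\|)/L_n\leq r$. So the map
sends the compact convex set $\Theta^{\mathbb N}$ into itself. It has a fixed
point by the Schauder--Tychonoff theorem.

By \eqref{low} and \eqref{r2}, for $j=j(n,0)$ we have
$\Delta_j\geq\tau_j/3-\gamma>0$ if $\kappa_n=1$, and
$\Delta_j\leq\gamma-\tau_j/2<0$ if $\kappa_n=200$. So at the fixed point
$1<\kappa_n<200$, and $\Delta_j=0$ for all $j$. Then
$|\beta^j-\tau_j|=|E_j|\leq\gamma$. The fixed point therefore belongs to
${\cal G}$, and $\omega_j^{(n)}\to\tau_j$ for every $j$.

Let $\nu$ be the sum of all blocks at this point. The operators $K$ of the
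partial sums increase, and their traces do not exceed
$\sum(\tau_j-2\gamma)^{-2}$. Hence $\int\|g_u\|^2\dd\nu<\infty$, and these
operators converge to $K_\nu$ in trace norm. Once the indices $1,\ldots,j$ have
been assigned, their $j$-th eigenvalue is $(\omega_j^{(n)})^{-2}$. So the
$j$-th eigenvalue of $K_\nu$ is $\tau_j^{-2}$.

The density $\nu'$ is positive and continuous on the interior of each $I_n$
with one point removed. These sets form an open set of full measure. Define
$h$ there by \eqref{nu}, and put $h=1$ elsewhere. Lemma \ref{L1} gives the
stated limit.

{\it Step 4. Consistency.} Under the alternative, the invariant density $f$ is
continuous and differs from $f_0$. So there is an interval $B$ on which
$hf_0\geq c'>0$ and $\int_Bf\neq\int_Bf_0$. By the Cauchy--Schwarz inequality
and the ergodic theorem, almost surely
$$
\delta_T\geq\frac{c'T}{|B|}\left(\frac1T\int_0^T1_{\{X_t\in B\}}\,\dd t
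-\int_Bf_0\,\dd x\right)^2\longrightarrow\infty .\eqno\Box
$$

{\bf Remark.} If $[-R,R]$ is replaced by $[0,R]$ in Step 1, the weight is
carried by $[\mu,\infty)$. This is the one sided setting of \cite{Kut10}.

\section{ADF tests based on EDF}

The limit process $\bar Z$ is differentiable, so it cannot be reduced to a
Wiener process by a weight and a change of time either. We consider here
discrete weights, for which no restriction like \eqref{weyl} remains. The
proof uses the implicit function theorem inductively, in the spirit of
\cite{HK}.

\begin{proposition}
\label{P2}
Let $\lambda_1>\lambda_2>\ldots>0$ be summable. For every model there are a
dense sequence $(x_i)$ and numbers $H_i>0$ such that under ${\mathscr H}_0$
$$
T\sum_{i\geq1}H_i\left[\hat F_T(x_i)-F_0(x_i)\right]^2
\Longrightarrow\sum_{k\geq1}\lambda_k\xi_k^2 .
$$
The same is true with $\hat f_T-f_0$ in place of $\hat F_T-F_0$. The
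corresponding tests are ADF and consistent against the alternatives of Theorem
\ref{T1}.
\end{proposition}

{\bf Proof.} Put $y_u=\bar g_u/\|\bar g_u\|$, or $y_u=g_u/\|g_u\|$ for the
LTE. These vectors are linearly independent, because $\bar g_u$ has a corner,
and $g_u$ a jump, at $u$ only. They tend weakly to zero as $u\to\infty$.
Indeed, $\bar g_u/(1-G(u))$ and $g_u$ are bounded by $1$ in absolute value,
while their squared norms are at least $\int_{-\infty}^uG^2\to\infty$.

Let $R$ be the Gram matrix of $y_{u_1},\ldots,y_{u_n}$, and let
$a\in(0,\infty)^n$. The positive eigenvalues of
$\sum a_i\,y_{u_i}\otimes y_{u_i}$ are those of ${\rm diag}(a)R$. Call the
configuration {\it regular} if they are $n$ distinct terms of $(\lambda_k)$
and their Jacobian with respect to $a$ is nonsingular. One point with
$a_1=\lambda_1$ is regular. A regular configuration can be enlarged in two
ways. In both, the old eigenvalues are kept and the old $a_i$ change as little
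as we wish.

(a) {\it A new point $u_{n+1}$ is prescribed.} At $a_{n+1}=0$ the eigenvalues
of the enlarged matrix are the old ones and $0$. They are simple, hence smooth
nearby. Their product is $\det R\,\prod a_i$, so the last one is $a_{n+1}$
times a smooth positive function. The Jacobian is therefore block triangular
and nonsingular. By the inverse function theorem, the last eigenvalue can be
given any sufficiently small value $\lambda_N$, and then $a_{n+1}>0$.

(b) {\it An unused eigenvalue $\lambda_N$ is prescribed.} As
$u_{n+1}\to\infty$, the enlarged Gram matrix tends to $R\oplus1$. For this
limit matrix, $(a,\lambda_N)$ is a solution with nonsingular Jacobian. By the
implicit function theorem a nearby solution exists for large $u_{n+1}$.

Alternate (a) and (b) so that all rational points and all $\lambda_k$ are
used, and let the $n$-th step change each $\log a_i$ by at most $2^{-n}$. Then
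the coefficients converge to limits $a_i^*>0$ and never exceed $e\,a_i^*$. By
Fatou's lemma $\sum a_i^*\leq\sum\lambda_k$. So the operators converge in
trace norm, and the limit has exactly the eigenvalues $\lambda_k$. It remains
to apply Lemma \ref{L1}. Under the alternative, $F(x_i)\neq F_0(x_i)$
(respectively $f(x_i)\neq f_0(x_i)$) for some $i$, and that term tends to
infinity. \hfill$\Box$

\section{Examples}

{\it Example 1.} {\bf Tabulated laws.} Condition ${\cal L}$ holds for
\begin{itemize}
\item the Cram\'er--von Mises law, $\tau_k=\pi k$;
\item the Anderson--Darling law, $\tau_k=\sqrt{k(k+1)}=k+\frac12+O(1/k)$;
\item the law of $\int_0^1w(v)^2\dd v$, $\tau_k=\pi(k-\frac12)$;
\item the law \eqref{d0}, by \eqref{tauK}.
\end{itemize}
Each of them is thus a limit law of $\delta_T$ for every model.

\medskip
\noindent{\it Example 2.} {\bf Switching process.} Let
$\dd X_t=-\frac12\,{\rm sgn}(X_t)\,\dd t+\dd W_t$. Then
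$f_0(x)=\frac12e^{-|x|}$, and $\Phi(x)=2e^x-2x-1$ for $x\geq0$. By
\eqref{cov}, the limit covariance at points $0\leq x\leq y$ is
$\Phi(x)-(y-x)$. It becomes negative for large $y$, whereas the covariance of
$w(\Phi(\cdot))$ is $\Phi(x)$. The same identification with $w(\Phi(\cdot))$
underlies the Kolmogorov--Smirnov limit stated in \cite{Kut10}.

\section{Discussion}

Steps (b) put a part of the weight far in the tail of the invariant law. For
some models this cannot be avoided. Fix $0<\pi_0<1/2$, and let $\nu_0$ be the
part of $\nu$ between the quantiles of orders $\pi_0$ and $1-\pi_0$. In the
family \eqref{fam}, $\|g_u-g_0\|^2=|u|$ stays bounded on this range as
$\alpha\to0$, while $\|g_0\|\to\infty$. Testing $K_\nu$ on $g_0$, we get
$\int\|g_u\|^2\dd\nu_0\leq(1+o(1))\lambda_1$. So for any weight giving the
classical Cram\'er--von Mises law, at least the fraction $1-6/\pi^2-o(1)$ of
the limit mean comes from the tails.

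Our weights are unbounded near the ends of the intervals $I_n$, and they are
not meant for computation. If one is ready to change the form of the
statistic, there is a simple substitute. The process $Z(u)-Z(0)$ is a two
sided Wiener process, a fact which also underlies \cite{Kut14}. By Lemma
\ref{L1},
$$
\min_{c\in\RR}\int\left(Z_T(u)-c\right)^2\frac{\dd u}{\cosh^2u}
\Longrightarrow\sum_{k\geq1}\frac{\xi_k^2}{k(k+1)},
$$
because the substitution $y=\tanh u$ turns the eigenvalue problem into
Legendre's equation.

We have not settled whether the weight in Theorem \ref{T1} can be continuous
on the whole line, or whether the discrete weight for the EDF in Proposition
\ref{P2} can be replaced by a function.

\end{document}
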